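# Beyond Global Minimizers: Reinforcement Pretraining Provably Learns In-Context TD with Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer pretrained with an ordinary reinforcement learning algorithm can end up running a learning algorithm in its forward pass. Existing theory shows that parameters implementing in-context temporal difference (TD) learning exist and minimize a pretraining loss. It does not show that reinforcement pretraining reaches them. We prove that it does, once the depth is randomized. We train a looped softmax Transformer end to end by semi-gradient TD, from zero initialization, with a geometric number of loops and a constant-factor larger learning rate on one weight. No teacher or projection is used. On every task distribution satisfying a nondegeneracy condition, including non-reversible ones, the parameters reach those of in-context TD with polynomially many samples. The learned network then evaluates every finite irreducible task with distinct features, up to an error that vanishes as the training depth grows. We also give a task distribution on which the same training at a fixed depth never even finds the signs of the TD update, although the TD parameters minimize the pretraining loss.

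## 1 Introduction

In in-context reinforcement learning (ICRL), a network with frozen parameters improves on a new task by reading its experience in that task (Duan et al., 2016; Laskin et al., 2023). This is expected when the network was trained to imitate a learning algorithm. It is harder to explain under *reinforcement pretraining*, where the network is only trained to act well or to predict values. The update rule that it later runs appears in none of its targets.

Policy evaluation is the standard test case. Wang et al. (2025a) pretrain linear Transformers with multi-task TD and observe that the layers come to perform TD on the context. Wang et al. (2025b) show that these parameters asymptotically minimize the norm of the expected update (NEU). Xie et al. (2026a) extend the construction and the NEU result to softmax attention, and call the resulting forward pass *softmax in-context TD* (softmax ICTD).

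A zero of the NEU is only a stationary point of training. Whether training goes there has remained open. The known convergence results of Liang and Lai (2026) and Mo et al. (2026) start near the solution and imitate a teacher that supplies the desired update. The problem is difficult for two reasons. The output of a deep looped network is highly nonlinear in its weights. Moreover, semi-gradient TD descends no loss in general, and can diverge with nonlinear models (Tsitsiklis and Van Roy, 1997). We ask three questions.

- **(Q1)** Does multi-task TD, started from zero, reach softmax ICTD?
- **(Q2)** Which tasks does the *learned* network solve?
- **(Q3)** Is minimizing the NEU enough to make ICTD emerge?

We use the architecture and parameter space of Xie et al. (2026a). For (Q1), Theorem 1 gives a positive answer with rates when the number of loops is random. It covers sampled minibatches and finite contexts. For (Q2), Theorem 2 shows that the learned network evaluates tasks of any size outside the training distribution. For (Q3), Theorem 3 gives a negative answer: on a distribution covered by Theorem 1, fixed-depth training stays away from ICTD forever.

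The proofs rest on one observation. The derivative of the output along the TD parameters is the network's own TD error, passed through a linear system that runs along the depth. Averaged over a geometric depth, this system is a positive operator. Alignment with the TD parameters therefore increases, as it does for a perceptron.

## 2 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\hat u=u/|u|$. The symbols $c,C,\lesssim,\asymp,O(\cdot)$ refer to positive constants. Unless stated otherwise, these depend only on the quantities $\gamma,\sigma,d,\lambda$ introduced below.

### 2.1 Looped Softmax Transformers

Take a trajectory $(S_0,R_1,\dots,R_n,S_n)$, features $x(s)\in\mathbb R^d$ and a discount $\gamma\in(0,1)$. The prompt $Z_0$ has context columns $(x(S_{k-1}),R_k,0,0)$ and a query column $(x(S_n),0,0,0)$.

One loop of the model of Xie et al. (2026a) adds $VZ\,\mathrm{softmax}(Z^\top AZ)$ to $Z$, with the query masked as a source. It then overwrites row $d+2$ with $\gamma$ times row $d+3$, shifted one column to the left. The last row of $V$ is $(0,u)$ with $u\in\mathbb R^3$, the top-left block of $A$ is $B\in\mathbb R^{d\times d}$, and all other entries are zero. Put $\theta=(u,B)$.

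After $l$ loops the last row holds $v_l(S_0),\dots,v_l(S_n)$, where $v_0=0$ and
$$
v_{l+1}(s)=v_l(s)+\sum_{k=1}^n\frac{e^{x(S_{k-1})^\top Bx(s)}}{\sum_{j=1}^n e^{x(S_{j-1})^\top Bx(s)}}\big[u_1R_k+\gamma u_2v_l(S_k)+u_3v_l(S_{k-1})\big].\tag{1}
$$
The output is $\mathrm{TF}_l(Z_0;\theta)=v_l(S_n)$. Softmax ICTD is the case $u=u_*\doteq(1,1,-1)$ and $B=I$. Positive multiples of $u_*$ and $I$ change only its step size and temperature.

### 2.2 Policy Evaluation and Multi-Task TD

A task consists of an irreducible transition matrix $P$ on a finite state space, a reward $r$ with $|r(s)|\le1$, and features with $|x(s)|\le 1$. Rewards are $R_{k+1}=r(S_k)$. Let $\mu$ be the stationary distribution, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. With $G=I-\gamma P$, the value function is $v_\pi=G^{-1}r$.

A pretraining sample consists of a task drawn from a distribution $\Delta$, a stationary trajectory of $n+1$ transitions, and an independent depth $\ell$. Let $Z_0$ and $Z_0'$ be the prompts built from the first and the last $n$ transitions. The semi-gradient TD direction is
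$$
\big(R_{n+1}+\gamma\,\mathrm{TF}_\ell(Z_0';\theta)-\mathrm{TF}_\ell(Z_0;\theta)\big)\nabla_\theta\mathrm{TF}_\ell(Z_0;\theta),
$$
where the gradient passes through all loops. With $\widehat F_k$ its average over $m$ fresh samples, pretraining is
$$
\theta_{k+1}=\theta_k+\eta\Lambda\widehat F_k.\tag{2}
$$
Here $\Lambda$ multiplies the $u_1$ coordinate by a constant $\lambda\ge1$ and leaves the others unchanged. Equivalently, one uses a single learning rate and scales the reward row of the prompt by $\sqrt\lambda$.

As $n\to\infty$, recursion (1) becomes
$$
v_{l+1}=v_l+M(u_1r-H_uv_l),\qquad H_u=-u_3I-\gamma u_2P,\tag{3}
$$
where $M$ is the stochastic matrix with $M(s,s')\propto\mu(s')e^{x(s')^\top Bx(s)}$. The *mean flow* of (2), in time $t=k\eta$, is
$$
\dot\theta=\Lambda F(\theta),\qquad F(\theta)=\mathbb E_{\Delta,\ell}\langle r-Gv_\ell,\nabla_\theta v_\ell\rangle.\tag{4}
$$
*Fixed depth* means $\ell=L$. *Random depth* means $\ell=\lceil LT\rceil$ with $T\sim\mathrm{Exp}(1)$, a geometric variable with mean about $L$.

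## 3 Multi-Task TD with Random Depth Learns Softmax ICTD

We first answer (Q1).

**Assumption 1.** For some $\sigma\in(0,1]$:

1. Almost every task has $\min_s\mu(s)\ge\sigma$ and satisfies $\langle f,(I-P)f\rangle\ge\sigma\|f\|^2$ whenever $\mu(f)=0$. The nonzero eigenvalues of its feature covariance $\mathrm{Cov}_\mu(x)$ are at least $\sigma$.
2. $\mathbb E_\Delta\,\mu(r)^2\ge\sigma$ and $\mathbb E_\Delta|\mathrm{Cov}_\mu(x,r)|^2\ge\sigma$.
3. $\Delta$ is invariant under signed permutations of the feature coordinates.

Every task satisfies part 1 for some $\sigma$. Part 2 asks that the rewards carry a signal. Part 3 can be enforced on any distribution by data augmentation. We assume neither reversibility, nor realizability of $v_\pi$, nor diagonal dominance of the attention.

Call $\Delta$ *full rank* if the feature vectors of almost every task are affinely independent, as one-hot features are.

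**Theorem 1.** *Under Assumption 1 there is $\lambda_0=\lambda_0(\gamma,\sigma)$ such that, for every $\lambda\ge\lambda_0$, there are constants $c,C,p$ with the following property. Train with random depth and $L\ge C$. Put $t_{\max}=cL^{-3/5}$, or $t_{\max}=cL$ if $\Delta$ is full rank.*

*(a) The mean flow from $\theta=0$ exists on $[0,t_{\max}]$ and has $B=\beta I$. For all $t\in[C(\log L)/L,\ t_{\max}]$,*
$$
|u|\asymp\beta\asymp(t/L)^{1/4},\qquad \Big|\frac{u}{|u|}-\frac{(1,1,-1)}{\sqrt3}\Big|\le\frac{C}{\sqrt{Lt}}.\tag{5}
$$

*(b) Let $\delta\in(0,1)$, $|\theta_0|\le L^{-p}$, $\eta\le L^{-p}$, $m\ge L^p/(\eta\delta)$ and $n\ge m^2$. With probability at least $1-\delta$, every iterate of (2) with $t=k\eta$ in this interval satisfies (5), with $\beta=\operatorname{tr}B/d$ and $|B-\beta I|\le L^{-3}$.*

The proof is in Appendix B. Both parts of softmax ICTD are learned: the value weights align with $(1,1,-1)$, and the score matrix becomes a positive multiple of the identity. At $t_{\max}$ the error in (5) is $O(L^{-1/5})$, and it is $O(1/L)$ in the full-rank case.

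## 4 Random-Depth TD Behaves Like a Perceptron

Let $\tilde x=x-\mu(x)$, and define the Gram operator
$$
(\Gamma f)(s)=\sum_{s'}\mu(s')\,\tilde x(s')^\top\tilde x(s)f(s').
$$
Let $U$ be its range. At $B=\beta I$, attention fixes the constant functions, and modulo constants it equals $\beta\Gamma+O(\beta^2)$. This suggests splitting each task into two *blocks*:

- Block 0 is the space of constants, on which we set $\Gamma=I$.
- Block 1 is $U$, with the Gram operator.

Within a block, $r$ denotes the orthogonal projection of the reward, and $P,G,H_w$ denote compressions. In both blocks $\sigma I\preceq\Gamma\preceq I$ and $\mathbb E\|r\|^2\ge\mathbb E\langle r,\Gamma r\rangle\ge\sigma$. For $w\in\mathbb R^3$ define
$$
\partial_T\phi_T=\Gamma(w_1r-H_w\phi_T),\qquad\phi_0=0,\qquad\delta_T=r-G\phi_T.\tag{6}
$$
Superscripts indicate the block. Lemma 3 will show that $v_\ell\approx\phi^0_T(Lu)+\phi^1_T(L\beta u)$, with controlled errors.

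**Lemma 1.** *Suppose $\langle f,H_wf\rangle\ge-\rho\langle f,\Gamma^{-1}f\rangle$ on a block, for some $\rho\in[0,\frac12)$. Let $\xi_T=u_*\cdot\nabla_w\phi_T$. Then*
$$
\mathbb E_T\langle\delta_T,\xi_T\rangle=\mathbb E_T\big\langle\xi_T,(\tfrac12\Gamma^{-1}+H_w)\xi_T\big\rangle\ge0.
$$

*Proof.* Differentiate (6) along $u_*$. Since $H_{u_*}=G$, we get $\partial_T\xi=\Gamma(\delta-H_w\xi)$. Hence
$$
\langle\delta,\xi\rangle=\tfrac12\partial_T\langle\xi,\Gamma^{-1}\xi\rangle+\langle\xi,H_w\xi\rangle .
$$
Multiply by $e^{-T}$ and integrate by parts. The boundary terms vanish because $\xi_0=0$ and $\xi_T$ grows at most like a polynomial times $e^{\rho T}$. ∎

The left side is the component of the TD update along $u_*$. It is nonnegative for each task separately, reversible or not. At a fixed depth the derivative term remains, and it has no sign.

Three further steps lead to Theorem 1. First, growing alignment and the need to predict the average reward together trap $u$ in a cone where the loop is stable. Second, block 1 depends only on the product $\beta u$, so $\beta$ and $|u|$ grow together. Third, in rescaled time $\tau$, the norm of $u$ grows at most like $\tau^{1/4}$. Until $u$ is nearly parallel to $u_*$, its alignment with $u_*$ grows like $\tau^{3/4}$. The alignment is bounded by a multiple of the norm, so $u$ must turn toward $u_*$.

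## 5 Inference-Time Convergence of the Learned Network

We turn to (Q2). Let $v_{\rm TD}$ be the fixed point of linear TD with features $(1,x)$. It equals $v_\pi$ whenever $v_\pi$ is affine in $x$, and so always for affinely independent features.

**Theorem 2.** *Take the parameters at any time $t$ covered by (5).*

*(a) Consider any task satisfying part 1 of Assumption 1, with affinely independent features if the longer time interval is used. As $n\to\infty$, the depth-$L$ output satisfies $\|v_L-v_{\rm TD}\|\lesssim(Lt)^{-1/2}$.*

*(b) Replace $B$ by its symmetric part, which changes nothing for the mean flow. For every task with pairwise distinct features, almost surely,*
$$
\Big\|\lim_{n\to\infty}\lim_{l\to\infty}v_l-v_\pi\Big\|_\infty\lesssim(Lt)^{-1/2}.
$$

The proof is in Appendix C. The constant in (b) does not depend on the test task. Pretraining on a single two-state chain with augmentation therefore yields an evaluator for chains of every size.

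## 6 Emergence Can Fail at a Fixed Depth

For (Q3), let $\Delta_2$ have two states, $P=\frac12\mathbf 1\mathbf 1^\top$ and $r=(1,0)$. Let $x(1)=-x(2)$ be a uniformly random signed basis vector. Assumption 1 holds with $\sigma=1/4$.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\lambda\ge1$. For all large $L$, the fixed-depth mean flow on $\Delta_2$ from $\theta=0$ satisfies $u_2\le\gamma u_3$ for all $t\ge0$. In particular, $u$ never has the sign pattern $(+,+,-)$, and $|\hat u-\hat u_*|\ge1/\sqrt3$ for all $t>0$.*

The proof is in Appendix D. For $\gamma<\tanh1$, the distribution $\Delta_2$ satisfies the diagonal-margin assumption of Xie et al. (2026a). Their Theorem 3 then makes softmax ICTD an asymptotic global minimizer of the NEU, so this property does not imply emergence. For $\lambda\ge\lambda_0$, Theorems 1 and 3 differ only in the distribution of the depth.

## 7 Related Works

Constructions of in-context TD are known for linear attention (Wang et al., 2025a), chain of thought (Xie et al., 2026b), and nonlinear attention (Xie et al., 2026a; He et al., 2026). For multi-task TD, the existing explanations of emergence are an invariant set for one layer (Wang et al., 2025a) and minimization of an update norm (Wang et al., 2025b; Xie et al., 2026a,b).

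Liang and Lai (2026) and Mo et al. (2026) prove local convergence when a shallow model imitates a SARSA, actor-critic or Q-learning update. They treat control, which we do not. Zhao et al. (2026) obtain a global guarantee for a linear-attention TD model with a fixed value matrix, using dedicated calibration inputs. To our knowledge, Theorem 1 is the first proof that pretraining on bootstrapped targets alone carries a Transformer from an uninformative initialization to an in-context RL algorithm.

In supervised in-context regression, Gatmiry et al. (2024) and Bordelon et al. (2025) analyze gradient flow for deep linear attention. There a loss is available. Convergence results for nonlinear TD use reversibility (Ollivier, 2018), lazy or mean-field limits (Agazzi and Lu, 2019), or homogeneity and conditioning (Brandfonbrener and Bruna, 2020).

Several of our ingredients are borrowed. Varying the loop count is established practice (Bansal et al., 2022; Geiping et al., 2025; Kuo et al., 2026). Lemma 1 is a passivity argument, related to the positive-real conditions of Ljung (1977) and Hardt et al. (2018). Comparing alignment with norm is the perceptron argument of Novikoff (1962). Balance between multiplicative factors is familiar from Du et al. (2018).

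## 8 Conclusion

With a random number of loops, semi-gradient TD takes a softmax Transformer from zero to in-context TD. With a fixed number it need not.

The result has limits. It uses the sparse parameter space of earlier work and requires large $L$. It covers a polynomially long training interval rather than $t\to\infty$, and the exponent $p$ depends on the problem constants. The learned logits stay small, so we do not explain the sharply diagonal attention that Xie et al. (2026a) observe at depth three. Dense parameters and control remain open.

## References

- Agazzi and Lu (2019). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.
- Bansal et al. (2022). End-to-end algorithm synthesis with recurrent networks: extrapolation without overthinking. NeurIPS.
- Bordelon, Letey and Pehlevan (2025). Theory of scaling laws for in-context regression: depth, width, context and time. arXiv:2510.01098.
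- Brandfonbrener and Bruna (2020). Geometric insights into the convergence of nonlinear TD learning. ICLR.
- Du, Hu and Lee (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS.
- Duan et al. (2016). RL²: fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779.
- Gatmiry, Saunshi, Reddi, Jegelka and Kumar (2024). Can looped Transformers learn to implement multi-step gradient descent for in-context learning? ICML.
- Geiping et al. (2025). Scaling up test-time compute with latent reasoning: a recurrent depth approach. arXiv:2502.05171.
- Hardt, Ma and Recht (2018). Gradient descent learns linear dynamical systems. JMLR.
- He, Dong, Lin and Cheng (2026). One for all: a non-linear Transformer can enable cross-domain generalization for in-context reinforcement learning. arXiv:2605.09727.
- Kuo, Chayti, Reizinger, Brendel and Jaggi (2026). Stabilizing extrapolation in looped Transformers via learned stochastic stopping. arXiv:2606.29983.
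- Laskin et al. (2023). In-context reinforcement learning with algorithm distillation. ICLR.
- Liang and Lai (2026). Transformers provably implement in-context reinforcement learning with policy improvement. arXiv:2605.05755.
- Ljung (1977). On positive real transfer functions and the convergence of some recursive schemes. IEEE Trans. Automatic Control.
- Mo, Zhao and Kong (2026). From policy evaluation to off-policy control: provable emergence of in-context Q-learning. arXiv:2610.18057.
- Novikoff (1962). On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata.
- Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Tsitsiklis and Van Roy (1997). An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control.
- Wang, Blaser, Daneshmand and Zhang (2025a). Transformers can learn temporal difference methods for in-context reinforcement learning. ICLR.
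- Wang, Chandra and Zhang (2025b). Towards provable emergence of in-context reinforcement learning. NeurIPS.
- Xie, Liu, Chen, Liu, Chandra and Zhang (2026a). Beyond linear attention: softmax Transformers implement in-context reinforcement learning. arXiv:2605.07333.
- Xie, Liu, Chandra and Zhang (2026b). Convergence and emergence of in-context reinforcement learning with chain of thought. arXiv:2605.07123.
- Zhao, Mo, Wang, Tang, Xu and Kong (2026). Provable Transformer context compression for in-context reinforcement learning. arXiv:2610.20004.

## A Auxiliary Lemmas

**Coordinates.** Put $\bar\gamma=1+\gamma^2$ and
$$
a=u_1,\qquad z=-u_3-\gamma u_2,\qquad y=u_2-\gamma u_3 .
$$
Then $H_u=zI+\gamma u_2(I-P)$. Subscripts $a,z,y$ denote gradient components in these coordinates, so (4) reads $\dot a=\lambda F_a$, $\dot z=\bar\gamma F_z$, $\dot y=\bar\gamma F_y$.

Let $\langle u,u'\rangle_\lambda=u_1u_1'/\lambda+u_2u_2'+u_3u_3'$. Define the norm, the alignment and the angle
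$$
N=|u|_\lambda,\qquad
\mathcal A=\langle u,u_*\rangle_\lambda=\frac a\lambda+\frac{(1-\gamma)z+(1+\gamma)y}{\bar\gamma},\qquad
\varphi=\Big|\frac uN-\frac{u_*}{|u_*|_\lambda}\Big|_\lambda .
$$
We have $\varphi\asymp|\hat u-\hat u_*|$. Along (4), $\dot{\mathcal A}=u_*\cdot F_u$ and $N\dot N=u\cdot F_u$.

Let $\psi(q)=q/(1+q)^2$ and $\mathcal K_\kappa=\{u\ne0:-u_3-\gamma|u_2|\ge\kappa|u|\}$. Call $w\neq0$ *$\kappa$-stable* for a block if $\langle f,H_wf\rangle\ge\kappa|w|\|f\|^2$ on that block, for almost every task. Since $\|P\|\le1$, every $w\in\mathcal K_\kappa$ is $\kappa$-stable for both blocks.

**Symmetry.** At $B=\beta I$, replacing $x$ by $Ox$ for a signed permutation $O$ preserves $v_\ell$ and conjugates $\nabla_Bv_\ell$ by $O$. Thus $F_B$ commutes with every such $O$. It follows that $F_B=(F_\beta/d)I$, where $F_\beta=\mathbb E\langle r-Gv_\ell,\partial_\beta v_\ell\rangle$.

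**Two tools.** We bound derivatives by Cauchy's estimate on complex neighborhoods, extending the inner product in $F$ bilinearly. We also use
$$
\|J^l\|\le K\rho^l\ \text{ for all }l\quad\Longrightarrow\quad\|(J+E)^l\|\le K(\rho+K\|E\|)^l,\tag{7}
$$
which follows by expanding the product.

### A.1 The Blocks

For a block, define $g(w)=|w|\,\mathbb E_{\Delta,T}\langle\delta_T,\nabla_w\phi_T\rangle$. Define $g_\infty$ in the same way with $\phi_\infty=w_1H_w^{-1}r$ in place of $\phi_T$. It depends only on $\hat w$, and $w\cdot g_\infty=0$.

**Lemma 2.** *Let $w$ be $\kappa$-stable for a block, and put $q=|w|$. With constants depending only on $\gamma,\sigma,\kappa$:*

*(a) $|g|\lesssim q\wedge1$, $\ |g-g_\infty|\lesssim1/q$, and $|\hat w\cdot g|\lesssim\psi(q)$.*

*(b) $u_*\cdot g\gtrsim\psi(q)$.*

*(c) If $q\le1$, then $g=q\,\mathbb E\langle r,\Gamma r\rangle\,(1,0,0)+O(q^2)$.*

*(d) If $|\hat w-\hat u_*|\le c$, then $\hat w\cdot g\gtrsim\psi(q)$.*

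*(e) $g_a\ge(q\wedge1)(c-C|\hat w_1|)$ and $|g_z|+|g_y|\lesssim(q\wedge1)|\hat w_1|$.*

*(f) If $w\in\mathcal K_\kappa$, then $u_*\cdot(g^0_\infty+g^1_\infty)\gtrsim|\hat w-\hat u_*|^2$.*

*Proof.* For complex $w'$ with $|w'-w|\le\kappa q/4$, the Hermitian part of $H_{w'}$ is at least $\kappa q/2$. Differentiating the squared $\Gamma^{-1}$-norm gives $\|e^{-T\Gamma H_{w'}}\|\lesssim e^{-cqT}$. Since $\phi_T=(I-e^{-T\Gamma H_{w'}})\phi_\infty$, on this ball
$$
\|\phi_T\|\lesssim qT\wedge1,\qquad\|\partial_T^j(\phi_T-\phi_\infty)\|\lesssim q^je^{-cqT}\quad(j=0,1,2).
$$
By Cauchy's estimate, the same bounds hold at $w$ after applying $q\nabla_w$. Rescaling $w$ rescales $T$, so $w\cdot\nabla_w\phi_T=T\partial_T\phi_T$. Taking expectations proves (a). The expansion $\phi_T=w_1'T\Gamma r+O(q^2T^2)$ on the ball proves (c).

(b) For $qT\le1$, the equation for $\xi$ gives $\xi_T=T\Gamma r+O(qT^2\|r\|)$. Hence $\|\xi_T\|\ge\sigma T\|r\|/2$ for $T\le c/(1+q)$. Lemma 1 now gives $u_*\cdot g\gtrsim q(1+q)(1+q)^{-3}$.

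(d) The function $\hat w\cdot g=\mathbb E\langle\delta_T,T\partial_T\phi_T\rangle$ is holomorphic and $O(\psi(q))$ on the ball about $q\hat u_*$. At the center it is $\gtrsim\psi(q)$ by (b). Cauchy's estimate extends this bound to a smaller ball.

(e) Write $\phi_T=w_1k_T$, where $k_T$ does not depend on $w_1$. Both $k_T$ and $q\nabla_wk_T$ are $O(T\wedge q^{-1})$, which gives the second bound. Also $\bar k\doteq\mathbb E_Tk_T=(\Gamma^{-1}+H_w)^{-1}r$. Therefore
$$
\langle r,\bar k\rangle\ge(1+\kappa q)\|\bar k\|^2\gtrsim\|r\|^2/(1+q).
$$
Substitute this in $g_a=q\,\mathbb E[\langle r,k_T\rangle-w_1\langle Gk_T,k_T\rangle]$.

(f) Take $|w|=1$. At $T=\infty$ we have $H_w\xi=\delta$, so $u_*\cdot g_\infty=\mathbb E\langle H_w\xi,\xi\rangle\gtrsim\mathbb E\|\delta_\infty\|^2$. Since $G$ and $H_w$ commute,
$$
H_w\delta_\infty=\zeta_0r+\zeta_1(I-P)r,\qquad\zeta_0=z-(1-\gamma)w_1,\quad\zeta_1=\gamma(w_2-w_1).
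$$
In block 0 the last term vanishes. In block 1, $\|(I-P)r\|\ge\sigma\|r\|$. So the sum of $\mathbb E\|\delta_\infty\|^2$ over the blocks is $\gtrsim\zeta_0^2+\zeta_1^2$. The linear map $w\mapsto(\zeta_0,\zeta_1)$ has kernel $\mathbb Ru_*$, and $w_3<0$ keeps $w$ away from $-\hat u_*$. ∎

### A.2 Comparison with the Softmax Network

At $\theta=(u,\beta I)$ with $\beta>0$, put
$$
q_0=L|u|,\qquad q_1=L\beta|u|,\qquad h=\max(|u|,\beta),\qquad g^0=g^0(Lu),\qquad g^1=g^1(L\beta u).
$$
Let $\varepsilon=h$ in the full-rank case and $\varepsilon=h(1+q_1)^2$ otherwise. Let $\mathcal E=(\varepsilon+1/q_0)\psi(q_1)$.

**Lemma 3.** *Suppose $u\in\mathcal K_\kappa$, $q_0\ge1$ and $\varepsilon\le c$. With constants that may depend on $\kappa$,*
$$
|u|F_u=g^0+g^1+O(\varepsilon/q_0+\mathcal E),\qquad|u|F_y=g^1_y+O(\mathcal E),\qquad\beta F_\beta=\hat u\cdot g^1+O(\mathcal E).
$$
*The map $F_B(u,\cdot)$ is $O(\psi(q_1)/\beta^2)$-Lipschitz within distance $c\beta$ of $\beta I$. Moreover,*
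$$
\|(I-MH_u)^l\|\lesssim e^{l/(16L)}\quad\text{for all }l.\tag{8}
$$

*Proof.* Put $\omega=\beta|u|$. We work uniformly over complex $(u',B')$ with $|u'-u|\le c_0|u|$ and $|B'-\beta I|\le c_0\beta$, for a small constant $c_0$. Write $H=H_{u'}$ and $\Pi=I-\mathbf 1\mu^\top$; these commute. Define $\Gamma'$ like $\Gamma$, with kernel $\tilde x(s')^\top B'\tilde x(s)$.

Expanding the softmax gives $M(s,s')/\mu(s')=1+\tilde x(s')^\top B'x(s)+O(\beta^2)$. Hence
$$
M\mathbf 1=\mathbf 1,\qquad M=\mathbf 1\mu^\top+O(\beta),\qquad\Pi M=\Pi M\Pi=\Gamma'+O(\beta^2).
$$

*Centered part.* The operator $Y=\Gamma'H$ maps into $U$. On $U$ it equals $\beta\Gamma H_u+O(c_0\omega)$. In the $\Gamma^{-1}$-norm on $U$, therefore, $\|I-Y\|\le1-c\omega$ and $\|e^{-tY}\|\le e^{-c\omega t}$. The identity $(I-Y)^l=I-\sum_{j<l}(I-Y)^jY$ shows that the powers of $I-Y$ are bounded on the whole space.

On centered functions, $J\doteq I-\Pi MH=I-Y+O(h\omega)$. By (7), $\|J^l\|\lesssim\chi_l$, where
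$$
\chi_l=e^{-c\omega l}\ \text{ in the full-rank case},\qquad\chi_l=e^{Ch\omega l}\ \text{ otherwise}.
$$
The first case uses that $U$ contains all centered functions. The constants in $\chi_l$ may change from line to line.

Let $\phi(t)=(I-e^{-tY})\phi^1_\infty(u')$. It solves $\phi'=\Gamma'(u_1'r-H\phi)$, and it equals $\phi^1_{t/L}(L\beta'u')$ when $B'=\beta'I$. The sequence $\phi(l)$ satisfies the recursion for $\Pi v_l$ up to a defect of order
$$
\beta^2\|\Pi(u_1'r-H\phi(l))\|+\sup_{[l,l+1]}\|\phi''\|\lesssim h\omega\chi_l .
$$
Summing the defects gives $\|\Pi v_l-\phi(l)\|\lesssim h\omega l\chi_l$. It follows that $\|\Pi(u_1'r-Hv_l)\|\lesssim|u|\chi_l$.

*Mean part.* We have
$$
\mu(v_{l+1})=(1-z')\mu(v_l)+a'\mu(r)+\mu^\top M\Pi(u_1'r-Hv_l).
$$
The last term is $O(\beta|u|\chi_l)$, and $|1-z'|\le1-c|u|$. Thus
$$
\mu(v_l)=a'\mu(r)\frac{1-(1-z')^l}{z'}+O(\beta\chi_l).
$$
The first term is within $O(h|u|le^{-c|u|l})$ of $\phi^0_{l/L}(Lu')$. The same triangular recursion without forcing gives $\|(I-MH)^l\|\lesssim\max(1,\chi_l)$. This proves (8), because $h\omega\le\varepsilon/L$ outside the full-rank case.

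*Conclusion.* Replacing $\ell$ by $LT$ costs $O(|u|e^{-cq_0T})$ in block 0 and $O(\omega e^{-cq_1T})$ in block 1. Hence
$$
\begin{gathered}
v_\ell=\phi^0_T(Lu')+\phi(LT)+e^0+e^1,\\
\|e^0\|\lesssim h(1+q_0T)e^{-cq_0T},\qquad\|e^1\|\lesssim(hq_1T+\beta)\chi_\ell .
\end{gathered}\tag{9}
$$
Here $e^0$ is a constant function that depends on the parameters only through $(a',z')$.

Put $W=\max(1,\chi_\ell)\lesssim e^{C\varepsilon T}$, so that $\|v_\ell\|\lesssim W$. Multiplied by $W$, the bound on $e^0$ has mean $O(h/q_0)$. The bound on $e^1$ has mean $O(h\psi(q_1)+\beta/(1+q_1))$ in the full-rank case and $O(hq_1+\beta)$ otherwise. Both are $O(\mathcal E)$, because $\beta=q_1/q_0$. Cauchy's estimate gives the same bounds after applying $|u|\nabla_u$ or $\beta\nabla_B$.

Insert (9) in (4). The main terms of the two blocks do not interact, since $G$ preserves both constants and centered functions. This gives the formula for $F_u$. The derivatives in $y$ and $\beta$ annihilate $\phi^0$ and $e^0$, and $Ge^0$ is orthogonal to the derivatives of $\phi$. This gives the other two formulas.

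Finally, up to terms independent of $B'$, the output $v_\ell$ equals $\phi(LT)+e^1$, and also $\phi(LT)-\phi^1_\infty+e^1$. Use the first form for $q_1\le1$ and the second for $q_1>1$. In both cases the weighted mean is $O(\psi(q_1))$. One Cauchy estimate gives $|F_B|\lesssim\psi(q_1)/\beta$ on a smaller neighborhood, and a second gives the Lipschitz bound. ∎

### A.3 A Trapping Cone

Put $\bar\alpha=4/(\sigma(1-\gamma))$ and $\varrho=(a^2/\lambda+z^2/\bar\gamma)^{1/2}$. Define
$$
\mathcal C=\{u:\ z>0,\ \ \alpha z\le a\le\bar\alpha z,\ \ \alpha y\le\varrho,\ \ \mathcal A\ge0\}.
$$

**Lemma 4.** *There are $\alpha\in(0,\frac12)$, $\kappa\in(0,\frac{1-\gamma}2)$ and $\lambda_0\ge4\bar\alpha^2$, depending only on $\gamma,\sigma$, such that $\mathcal C\subset\mathcal K_\kappa$ for $\lambda\ge\lambda_0$. Moreover, let $u\in\mathcal C$ and $q>0$. Along the velocity $\Lambda(g^0_\infty(u)+g^1(q\hat u))$, the functions*
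$$
\bar\alpha z-a,\qquad a-\alpha z,\qquad\varrho-\alpha y
$$
*increase at rates $\gtrsim1$, $\gtrsim1$ and $\gtrsim q\wedge1$, respectively, wherever they vanish.*

*Proof.* On $\mathcal C$ we have $z/\sqrt2\le\varrho\le\sqrt2z$. Also $\mathcal A\ge0$ gives $u_2-u_3\ge-\bar\alpha z/\lambda$. Hence
$$
(1+\gamma)(-u_3+\gamma u_2)=2\gamma(u_2-u_3)+(1-\gamma)z\ge(1-\gamma)z/2 ,
$$
and so $-u_3-\gamma|u_2|\ge(1-\gamma)z/4$.

If $u_2<0$, then $z=|u_3|+\gamma|u_2|\gtrsim|u|$. If $u_2\ge0$, then $|u|\lesssim z+u_2$, and $\langle f,H_uf\rangle\ge(z+\gamma\sigma u_2)\|f\|^2$ on block 1. So $u$ is stable for block 1 with a constant *independent of $\alpha$ and $\lambda$*. We apply Lemma 2 to $g^1$ with that constant. When $u_2\ge0$ we also have $u_2\le y\le\sqrt2z/\alpha$. This gives $\mathcal C\subset\mathcal K_\kappa$ once $\alpha$ is fixed.

Write $g=g^0_\infty+g^1$. From $\phi_\infty^0=a\mu(r)/z$,
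$$
g^0_{\infty,a}=\mathbb E\mu(r)^2\Big(1-\frac{(1-\gamma)a}z\Big)\frac{|u|}z,\qquad g^0_{\infty,z}=-\frac az\,g^0_{\infty,a},\qquad g^0_{\infty,y}=0 .
$$

*Face $a=\alpha z$.* Here $\hat u_1\le2\alpha$. For small $\alpha$, Lemma 2(e) gives $g^1_a\ge0$ and $|g^1_z|\lesssim\alpha$. Also $g^0_{\infty,a}\ge\sigma/3$ and $g^0_{\infty,z}<0$. The rate is $\lambda g_a-\alpha\bar\gamma g_z\ge\sigma/3-C\alpha^2$.

*Face $\alpha y=\varrho$.* Here $a,z,\varrho\lesssim\alpha|u|$. The rate, multiplied by $\varrho$, is $ag_a+zg_z-\alpha\bar\gamma\varrho g_y$. Block 0 contributes zero. By Lemma 2(e), block 1 contributes at least $a(q\wedge1)(c-C\alpha)$.

Fix $\alpha$ small enough for both faces, and note that $a\ge\alpha\varrho/\sqrt2$.

*Face $a=\bar\alpha z$.* Here $g^0_{\infty,a}\le-3|u|/z$ and $g^0_{\infty,z}>0$. Since $\phi$ is linear in $w_1$,
$$
g^1_a=\frac{|u|}a\,\mathbb E\langle r-G\phi,\phi\rangle\le\frac{|u|}{4(1-\gamma)a}\le\frac{|u|}z .
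$$
So $g_a\le-1$, and the rate is $\bar\alpha\bar\gamma g_z-\lambda g_a\ge\lambda-C$. Choose $\lambda_0$ large. ∎

## B Proof of Theorem 1

Fix $\alpha,\kappa$ and $\lambda\ge\lambda_0$ from Lemma 4. Call a piecewise smooth curve $(u,\beta)$ on an initial segment of $[0,t_{\max}]$ *admissible* if it starts within $L^{-2}$ of zero and its velocity stays within $L^{-2}$ of $(\Lambda F_u,F_\beta/d)$.

**Proposition 1.** *Every admissible curve satisfies (5) on the part of the stated interval where it is defined. Bound (8) holds along the whole curve. The map $F_B(u,\cdot)$ is $K(t)$-Lipschitz within distance $L^{-3}$ of $\beta I$, where $\int K\,dt\lesssim\log L$.*

The proof keeps the curve in a compact set on which $F$ is analytic. Together with the symmetry noted in Appendix A, it therefore gives Theorem 1(a).

### B.1 Drift Estimates

Call a point *regular* if $u\in\mathcal K_\kappa$, $\beta>0$, $q_0\ge Q$ and $\varepsilon\le1/Q$.

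**Lemma 5.** *There is $\varphi_0>0$ such that, for every large constant $Q$, the following hold at regular points of an admissible curve. The implied constants do not depend on $Q$.*

1. *$|u|\dot{\mathcal A}\gtrsim1/q_0+\psi(q_1)+(q_1\wedge1)\varphi^2$.*
2. *$|\frac{d}{dt}N^2|\lesssim1/q_0+\psi(q_1)$ and $|\frac d{dt}(N^2-d\beta^2)|\lesssim1/q_0+\varepsilon$.*
3. *If $u\in\mathcal C$ and $q_1\le1/Q$, then $\dot\beta\asymp q_0$ and $|\dot y|\lesssim\dot{\mathcal A}/Q$.*
4. *The velocity points strictly inward on the faces $a=\alpha z$ and $a=\bar\alpha z$ of $\mathcal C$. It does so on the face $\alpha y=\varrho$ if $q_0(q_1\wedge1)\ge Q$.*
5. *If $q_1\ge1$ and $\varphi\le\varphi_0$, then $\frac d{dt}N^2\asymp\frac d{dt}\beta^2\asymp1/q_1$ and $N^2\frac d{dt}\varphi^2\le-c\varphi^2+C/q_1^2$.*

*Proof.* We have $\varepsilon/q_0\ge1/L$ and $\mathcal E\gtrsim\beta/L^2$. So the $L^{-2}$ velocity error is absorbed in the errors of Lemma 3 for $F_u$ and $F_\beta$.

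Lemmas 2(b) and 3 give $|u|\dot{\mathcal A}\gtrsim1/q_0+\psi(q_1)$, which proves item 1 for $q_1\le1$. For $q_1\ge1$, Lemma 2(a) and $q_0\ge q_1$ give
$$
|u|\Lambda^{-1}\dot u=g^0_\infty+g^1_\infty+O(1/q_1).\tag{10}
$$
By Lemma 2(f), $\varphi^2\lesssim|u|\dot{\mathcal A}+1/q_1\lesssim|u|\dot{\mathcal A}$. This completes item 1.

Item 2 follows from Lemma 2(a), since the term $\hat u\cdot g^1$ cancels in the difference.

For item 3, use Lemma 2(c) and $\hat u_1\gtrsim1$ on $\mathcal C$. They give $\beta\dot\beta\asymp q_1$ and $|u||F_y|\lesssim q_1/Q$. The velocity error in $\dot y$ is harmless because $\dot{\mathcal A}\gtrsim1/L$.

Item 4 follows from Lemma 4, because $|u|\Lambda^{-1}\dot u=g^0_\infty+g^1+O(1/q_0+\varepsilon\psi(q_1))$.

For item 5, choose $\varphi_0$ so that $\varphi\le\varphi_0$ implies $u\in\mathcal K_\kappa$ and the hypothesis of Lemma 2(d). The first claim follows from Lemma 2(a,d). Let $u^\perp$ be the component of $u_*/|u_*|_\lambda$ that is $\lambda$-orthogonal to $u$. Then $|u^\perp|\lesssim\varphi$ and $\frac d{dt}\varphi^2=-\frac2N\langle u^\perp,\dot u\rangle_\lambda$. Combining (10), $u\cdot g_\infty=0$ and Lemma 2(f) gives
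$$
N^2\tfrac d{dt}\varphi^2\le-c\varphi^2+C\varphi/q_1 .
$$
Young's inequality finishes the proof. ∎

### B.2 Proof of Proposition 1

Fix $Q$ large, and then take $L$ large. In each phase we argue up to the first time a stated condition fails. The estimates show that none fails before the phase ends.

**Phase 1: learning the average reward.** Use $w=Lu$ and $\tau=L^2t$. For now, $(a,z,y)$ and $\mathcal A$ refer to $w$. Block 0 alone gives the flow $dw/d\tau=-\Lambda\nabla\mathcal L$ from $w=0$, where for $z>-\frac12$
$$
\mathcal L=\mathbb E\Big[\frac{1-\gamma}2(\phi^0_T)^2-\mu(r)\phi^0_T\Big]=\mathbb E\mu(r)^2\cdot\frac a{1+z}\Big(\frac{(1-\gamma)a}{1+2z}-1\Big).
$$
Along this flow $y=0$. For $\tau>0$ we have $\mathcal L<0$, so $0<(1-\gamma)a<1+2z$. By Lemma 1, $\mathcal A$ increases, at a rate bounded below on compact subsets of $\{z>-\frac12\}$.

If $z<0$, then $\mathcal A\ge0$ gives $|z|\le2/((1-\gamma)^2\lambda)\le1/32$. Since $\mathcal L$ is bounded below, the flow exists for all $\tau$. A bounded $\mathcal A$ would confine it to a compact set, so $\mathcal A\to\infty$ and $z\to\infty$.

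Next, $(1-\gamma)a>z$ for small $\tau>0$, and this persists. Indeed, at equality $\delta_T=\mu(r)e^{-zT}$, so $a$ increases and $z$ decreases. Hence there is a constant $\tau_1$ after which $1<(1-\gamma)a/z<3$ and $\mathcal A>2Q$. In particular, $w$ is then interior to $\mathcal C$.

We now compare this flow with the network. Take complex $w$ near a fixed compact piece of the trajectory, and $|B|$ below a small constant. Then $MH_u=(z/L)\mathbf 1\mu^\top+O(|B|/L)$, so $\|I-MH_u\|\le1+1/(16L)$. This gives (8). Summing defects gives
$$
\|v_\ell-\phi^0_T(w)\|\lesssim(1/L+|B|)(1+T)^2e^{T/16}.
$$
By Cauchy's estimate, $F_u=L(-\nabla\mathcal L(w)+O(1/L+|B|))$, and $F_B$ is bounded and Lipschitz in $B$ with $O(1)$ constants. On each fixed $\tau$-interval, an admissible curve thus has $\beta=O(L^{-2})$, and $Lu$ stays within $O(1/L)$ of the flow above.

For $\tau\ge\tau_1$, letting $\beta\downarrow0$ in Lemmas 3 and 2(c) gives $F_\beta(u,0)\ge c$. This $c$ does not depend on the length of the interval. So $\beta$ exceeds $L^{-2}$ after a further constant amount of rescaled time.

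We return to unscaled coordinates. At some time $t_1=O(L^{-2})$, we have $u\in\mathcal C$ and
$$
\mathcal A\ge2Q/L,\qquad|u|=O(1/L),\qquad y=O(L^{-2}),\qquad L^{-2}\le\beta\lesssim L^{-2}.
$$

**Phase 2: attention grows.** This phase ends at the first time $t_2$ with $N^2+d\beta^2=1/(\sqrt\lambda\,QL)$. Until then $q_1\le1/Q$ and $\varepsilon=O(L^{-1/2})$.

By items 1 and 3 of Lemma 5, $\mathcal A$ and $\beta$ increase, and $|y|\le C\mathcal A/Q$ with $C$ independent of $Q$. On $\mathcal C$ we have $\mathcal A\le2|u|\lesssim z$. Therefore $q_0\ge Q$, $\alpha y<\varrho$ and $\mathcal A\asymp|u|$. By item 4, the curve stays in $\mathcal C$ and is regular.

Items 1 and 3 also give
$$
\dot{\mathcal A}\gtrsim L\beta,\qquad\dot\beta\gtrsim L\mathcal A,\qquad\mathcal A^2\dot{\mathcal A}\gtrsim1/L .
$$
The first two imply $\mathcal A+\beta\ge L^{-1}e^{cL(t-t_1)}$, so $t_2\lesssim(\log L)/L$. The third implies $1/q_0\lesssim L^{-2/3}(t-t_1)^{-1/3}$. Integrating item 2,
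$$
|N^2-d\beta^2|\lesssim L^{-2}+(t_2/L)^{2/3}+L^{-1/2}t_2=o(1/L).
$$
Hence $N\asymp\beta\asymp\mathcal A\asymp L^{-1/2}$ at $t_2$.

**Phase 3: the perceptron argument.** This phase ends at the first time $t_3$ at which the curve lies in
$$
\mathcal G=\{LN\beta\ge Q,\ \varphi\le\varphi_0\}.
$$
Put $\tau=L(t-t_2)$, and restrict $\tau$ to an interval $[0,\bar\tau]$ of constant length. We maintain three conditions: $u\in\mathcal C$, regularity, and $N^2/2\le d\beta^2\le2N^2$.

Since $\mathcal A$ increases, $q_1\asymp LN^2\gtrsim1$ and $q_0\gtrsim\sqrt L$. So item 4 keeps $u$ in $\mathcal C$. Item 2 gives $\frac d{d\tau}(LN^2)\lesssim1/(LN^2)$, and hence
$$
\sqrt L\,\mathcal A\lesssim\sqrt L\,N\lesssim(1+\tau)^{1/4}.\tag{11}
$$
Thus $\varepsilon=o(1)$, and $N^2-d\beta^2$ remains $o(1/L)$. The three conditions persist.

Outside $\mathcal G$, either $q_1\asymp1$ or $\varphi>\varphi_0$. In both cases item 1 gives $|u|\dot{\mathcal A}\gtrsim1$. By (11),
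$$
\tfrac d{d\tau}\sqrt L\,\mathcal A\gtrsim(1+\tau)^{-1/4},\qquad\text{so}\qquad\sqrt L\,\mathcal A\gtrsim(1+\tau)^{3/4}-1 .
$$
The constants here and in (11) do not depend on $\bar\tau$. For a large constant $\bar\tau$ the two bounds conflict. So $t_3-t_2\lesssim1/L$, and $LN^2\asymp1$ at $t_3$.

**Phase 4: convergence.** While $\varepsilon\le1/Q$, points of $\mathcal G$ are regular and item 5 applies. Both $N$ and $\beta$ increase, and $\varphi$ decreases at $\varphi=\varphi_0$ because $q_1\ge Q$. So the curve stays in $\mathcal G$.

The quantities $N^2$ and $\beta^2$ start comparable and grow at comparable rates. Hence $N\asymp\beta$ and $\frac d{dt}(LN^2)^2\asymp L$, with constants independent of $Q$. It follows that
$$
q_1\asymp LN^2\asymp\big(1+L(t-t_3)\big)^{1/2}.
$$
Thus $\varepsilon\lesssim L^{-1/2}(1+Lt)^{1/4}$ in the full-rank case, and $\varepsilon\lesssim L^{-1/2}(1+Lt)^{5/4}$ otherwise. A small constant in $t_{\max}$ keeps $\varepsilon<1/Q$.

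Let $X=(LN^2)^2\varphi^2$. By item 5,
$$
N^2\dot X\le\Big(\frac{C}{LN^2}-c\Big)X+C .
$$
Since $LN^2\gtrsim Q$, the bracket is at most $-c/2$. So $X$ stays bounded, and $\varphi\lesssim1/q_1$. This proves (5) for $t\ge2t_3$.

**The remaining claims.** After Phase 1, (8) follows from Lemma 3. We may take $K=O(1)$ in Phase 1, and $K=O(\psi(q_1)/\beta^2)$ afterwards, when $\beta\ge L^{-2}$. In Phases 2 and 4, items 3 and 5 give $K\lesssim\dot\beta/\beta$, whose integral is $O(\log L)$. In Phase 3, $K\lesssim L$ for a time $O(1/L)$. ∎

### B.3 Proof of Theorem 1(b)

**Sampling error.** Recursion (1) depends on the context only through the empirical frequencies $\hat\nu(s,s')$ of transitions. Its coefficients are analytic in $(\theta,\hat\nu)$. It equals (3) at $\nu(s,s')=\mu(s)P(s,s')$. By Assumption 1 there are at most $1/\sigma$ states, and the $L^2(\mu)$ and supremum norms are equivalent.

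Let $f$ be the indicator of a transition, and put $\bar f(s)=\sum_{s'}P(s,s')f(s,s')$. The spectral gap gives a function $j$ with $(I-P)j=\bar f-\nu(f)$ and $\|j\|\le1/\sigma$. The variables
$$
f(S_{i-1},S_i)-\nu(f)+j(S_i)-j(S_{i-1})
$$
are martingale differences. Therefore $\mathbb E|\hat\nu-\nu|^2\lesssim1/n$.

Call $\theta$ *tame* if it is within $c/L$ of a point of the unit ball at which (8) holds for almost every task. By (7), $\|v_l\|\lesssim le^{l/(8L)}$ on a complex $c/L$-neighborhood of $(\theta,\nu)$. By Cauchy's estimate, on a smaller neighborhood the single-sample update is bounded by
$$
\Xi=CL^2\ell^2e^{\ell/(4L)},\qquad\text{where }\ \mathbb E\,\Xi^2\lesssim L^8 .
$$
It is also $\Xi$-Lipschitz in $\theta$ and in the frequencies of both prompts. In particular, $F$ is bounded and Lipschitz there with constant $O(L^4)$.

If both frequencies are replaced by $\nu$, the sample update has mean $F(\theta)$, because $(S_n,S_{n+1})\sim\nu$. Also $\Xi$ is independent of the trajectory. Chebyshev's inequality thus gives, at a tame $\theta_k$,
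$$
\Pr\big(|\widehat F_k-F(\theta_k)|>\zeta\ \big|\ \theta_k\big)\lesssim\frac{mL^2}n+\frac{L^8}{\zeta^2}\Big(\frac1m+\frac1n\Big).
$$
The first term covers the event that some empirical frequency leaves the neighborhood.

Take $\zeta=L^{-p'}$, with $p'$ chosen below. There are at most $L/\eta$ steps. If $p$ is large relative to $p'$, then with probability at least $1-\delta$, every step taken from a tame iterate has error at most $\zeta$. Work on this event.

**Tracking.** Interpolate the iterates linearly, and write $B=\beta I+B^\perp$ with $\operatorname{tr}B^\perp=0$. Consider the longest initial time interval on which $(u,\beta)$ is admissible and $|B^\perp|\le L^{-7}$. By Proposition 1, the iterates in this interval are tame. Throughout every step that begins in it,
$$
|\dot\theta-\Lambda F(\theta)|\lesssim\zeta+\eta L^8,\qquad|F(\theta)-F(u,\beta I)|\lesssim L^{-3}.
$$
So $(u,\beta)$ remains admissible to the end of that step.

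Since $F_B(u,\beta I)$ is a multiple of $I$,
$$
\tfrac d{dt}|B^\perp|\le K(t)|B^\perp|+C(\zeta+\eta L^8).
$$
Grönwall's inequality and $\int K\lesssim\log L$ give $|B^\perp|\le L^{C}(|\theta_0|+\zeta+\eta L^8)$. This is below $L^{-8}$ for large $p'$ and $p$. Hence the interval is all of $[0,t_{\max}]$, and Proposition 1 gives (5). ∎

## C Proof of Theorem 2

At the times considered, $u\in\mathcal K_\kappa$, $h\le\varepsilon\le1/Q$, $q_1\asymp\sqrt{Lt}$ and $\varphi\lesssim1/q_1$.

(a) Decomposition (9) holds task by task, and uses only part 1 of Assumption 1. Take $T=1$. Both errors are $O(1/q_1)$; outside the full-rank case this uses $hq_1\le\varepsilon/q_1$. Each block is within $O(e^{-cq_1})$ of $\phi_\infty(u)$, which is within $O(\varphi)$ of $\phi_\infty(u_*)$. Finally, $\phi^0_\infty(u_*)+\phi^1_\infty(u_*)$ lies in $\mathbb R\mathbf 1\oplus U$, and its TD error is orthogonal to that space. So it equals $v_{\rm TD}$.

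(b) The matrix $B$ is positive definite. So $k(s,s')=e^{x(s)^\top Bx(s')}$ is a diagonal rescaling of a Gaussian kernel matrix on distinct points, and is positive definite. Put
$$
\tilde\mu(s)=\mu(s)\sum_{s'}k(s,s')\mu(s')=(1+O(h))\mu(s).
$$
Then $M$ is self-adjoint in $L^2(\tilde\mu)$, with spectrum in $(0,1]$. Applying $I-MH_u$ to $f$ changes $\langle f,M^{-1}f\rangle_{\tilde\mu}$ by
$$
-2\langle f,H_uf\rangle_{\tilde\mu}+\langle H_uf,MH_uf\rangle_{\tilde\mu}\le-(2\kappa-O(h))\,|u|\,\|f\|^2 .
$$
The constant in $O(h)$ does not depend on the task. For large $Q$, the spectral radius of $I-MH_u$ is therefore below one.

The empirical frequencies converge almost surely. So (1) is stable for large $n$, and its limit tends to
$$
u_1H_u^{-1}r=\frac{u_1}{-u_3}\Big(I-\gamma\frac{u_2}{-u_3}P\Big)^{-1}r .
$$
Both ratios are $1+O(\varphi)$, and $\gamma|u_2/u_3|\le1-\kappa$. The resolvent identity in the supremum norm bounds the distance to $v_\pi$ by $O(\varphi)$. ∎

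## D Proof of Theorem 3

By symmetry, $B=\beta I$. Put
$$
k=\tanh\beta,\qquad b=-u_3=(z+\gamma y)/\bar\gamma,\qquad\mathsf S(x)=\sum_{l<L}(1-x)^l .
$$
The function $\mathsf S$ is positive and nonincreasing on $(-\infty,1]$. On the vectors $(1,1)$ and $(1,-1)$, the matrix $M$ has eigenvalues $1$ and $k$, and $H_u$ has eigenvalues $z$ and $b$. Hence
$$
v_L=\tfrac12p_0\,(1,1)+\tfrac12p_1\,(1,-1),\qquad p_0=a\,\mathsf S(z),\qquad p_1=ak\,\mathsf S(kb).
$$
With $\delta_0=1-(1-\gamma)p_0$ and $\delta_1=1-p_1$, we have $F=\frac14(\delta_0\nabla p_0+\delta_1\nabla p_1)$. This is minus the gradient of $\frac18(\delta_0^2/(1-\gamma)+\delta_1^2)$, so the flow exists for all time.

Since $p_1$ depends only on $ku$, we have $u\cdot\nabla_up_1=\sinh\beta\cosh\beta\,\partial_\beta p_1$. Also $u\cdot\nabla_up_0=La(1-z)^{L-1}$. Therefore
$$
\tfrac d{dt}\big(N^2-d\sinh^2\beta\big)=\tfrac12\delta_0La(1-z)^{L-1}.\tag{12}
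$$

The flow immediately enters $\mathcal O=\{a>0,\ \beta>0,\ z<1,\ b<1\}$. In $\mathcal O$, both $p_0$ and $p_1$ increase with $a$ and are nonincreasing in $z$. Only $p_1$ depends on $y$ and $\beta$. It is nonincreasing in $y$ and increasing in $\beta$. So while $\delta_1\ge0$ in $\mathcal O$, we have $\dot y\le0$ and $\dot\beta\ge0$.

**While both residuals are positive.** Here $z,y,b\le0$, so the flow stays in $\mathcal O$, and $La\le p_0\le1/(1-\gamma)$. Since $|\mathsf S'|\le L\mathsf S$ on $(-\infty,0]$, we get $|\dot z|+|\dot y|\lesssim La\dot a\lesssim\dot a$. Thus $|u|=O(1/L)$. By (12), $\beta=O(1/L)$, and so $p_1=O(1/L)$. This stage can therefore end only with $\delta_0=0<\delta_1$.

**Afterwards.** The coordinates $(a,z,y,\beta)$ are orthogonal in the metric of the flow. By the signs above, the gradients of $p_0$ and $p_1$ have a nonnegative inner product in $\mathcal O$. So $(-\delta_0,\delta_1)$ solves a linear system with nonnegative off-diagonal coefficients. It follows that $\delta_0\le0\le\delta_1$, and hence $y\le0$, as long as the flow is in $\mathcal O$. By (12),
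$$
N^2\le d\sinh^2\beta+O(L^{-2}).\tag{13}
$$

Suppose the flow reaches the boundary of $\mathcal O$. There $\beta>0$, and $a>0$ because $p_0\ge1/(1-\gamma)$. Also $b\le z/\bar\gamma$. So the exit must occur at $z=1$, where $a=p_0\ge1/(1-\gamma)$. By (13), $k$ is then bounded below by a positive constant independent of $L$. For large $L$,
$$
p_1\ge ak\,\mathsf S(k)=a\big(1-(1-k)^L\big)>1,
$$
which contradicts $\delta_1\ge0$.

Thus $y=u_2-\gamma u_3\le0$ for all time. The distance from $\hat u_*$ to this half-space is $(1+\gamma)/\sqrt{3\bar\gamma}\ge1/\sqrt3$. ∎
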